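# Optimal Fixed-Parameter Regret of Logistic Bandits on Every Compact Arm Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider bandits with Bernoulli rewards whose means are a logistic function of the inner product between a known attribute vector and an unknown preference vector. Jiang and Srikant showed that exploring on a fixed schedule gives, at every fixed preference vector, nearly logarithmic regret on finite arm sets and $O(\sqrt T)$ regret on the sphere. We determine the best guarantee of this kind for every compact arm set, up to an arbitrary factor in $\omega(\log T)$, both for fixed schedules and for unrestricted policies. The two answers are given by one covering condition, read in two different metrics. Let $a$ and $b$ be the optimal regret exponents of unrestricted and fixed-schedule policies. The pairs that occur are exactly those with $0\le a\le 1/2$ and $a\le b\le 2a/(1+a)$, and all of them occur in the plane. We also show that fixed schedules attain every rate in $\omega(\log T)$ exactly when some countable set of arms always contains a best arm.

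## I. INTRODUCTION

### A. Motivation

In a parametrized bandit problem, one unknown vector determines the mean rewards of all the arms. A retailer, for example, may describe each product by a few attributes and learn from purchases how customers weigh them. A simple way to do so is to show a few test products at predetermined times, and otherwise to show the product that the tests suggest is best.

This is the Two-Phase Algorithm of Jiang and Srikant [1]. Their guarantees fix the preference vector and let the horizon $T$ grow. On a finite arm set, the regret can be held to any prescribed rate in $\omega(\log T)$. On the unit sphere it is $O(\sqrt T)$. These two cases leave open what happens on other arm sets, whether any rate between the two can be optimal, and how much is lost by fixing the tests in advance.

We answer these questions for all compact arm sets. Every exponent between $0$ and $1/2$ is optimal for some arm set. A fixed schedule can be polynomially suboptimal, but only by a limited amount. For instance, if any policy attains exponent $1/3$, then a fixed schedule attains exponent $1/2$, and there is a planar arm set on which both numbers are optimal.

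### B. Model

The arm set $U\subset\mathbb R^n$, $n\ge2$, is known, compact and of rank $n$. After rescaling, $\|u\|\le1$ for all $u\in U$. The unknown parameter $z$ may be any point of $\mathbb R^n$. At timestep $t$, a possibly randomized policy pulls an arm $C_t$ and receives
$$X_t\sim\mathrm{Ber}\big(f(C_t^\top z)\big),\qquad f(x)=1/(1+e^{-x}).$$
The policy does not know the horizon. Define
$$h(z)=\max_{u\in U}u^\top z,\qquad \Delta_z(u)=h(z)-u^\top z,\qquad R_T(z)=E_z\sum_{t=1}^T\big[f(h(z))-f(C_t^\top z)\big].$$

A *rate* is a nondecreasing function $r:\mathbb N\to[1,\infty)$ of at most polynomial growth. A policy *attains* $r$ if $R_T(z)=O(r(T))$ for every $z$, with a constant that may depend on $z$. Thus, if $r$ is not attainable, every policy has one fixed $z$ at which $\limsup_T R_T(z)/r(T)=\infty$.

A policy is *scheduled* if its exploration timesteps, and the arms pulled at them, are fixed in advance, and its other choices depend only on earlier exploration rewards and internal randomness. We write $N(T)$ for the number of exploration timesteps up to $T$. The algorithm of [1] is scheduled for every choice of basis and scheduling function. Let
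$$a(U)=\inf\{\theta>0:\text{some policy attains }T^\theta\},$$
and define $b(U)$ in the same way using scheduled policies.

The *conflict* of a nonempty bounded set $A$ of parameters is
$$\chi(A)=\min_{u\in U}\sup_{z\in A}\Delta_z(u).$$
It is zero exactly when one arm is best throughout $A$. We use the Euclidean metric $d_E(z,y)=\|z-y\|$ and the *gap metric*
$$d_G(z,y)=\max\Big\{\|z-y\|,\ \max_{u\in U}\big|\sqrt{\Delta_z(u)}-\sqrt{\Delta_y(u)}\big|\Big\}.$$

For $d\in\{d_E,d_G\}$, call a compact set $Z$ *$(d,r)$-flat* if there is a constant $K\ge1$ such that, for all $T$ and all nonempty $A\subseteq Z$,
$$\operatorname{diam}_d(A)^2\le\frac1{Kr(T)}\quad\Longrightarrow\quad\chi(A)\le\frac{Kr(T)}T .$$
A *$(d,r)$-cover* is a sequence of $(d,r)$-flat sets whose union is $\mathbb R^n$. Each set may have its own constant.

We will use four elementary facts. If $\|z\|\le S$, then
$$f'(S)\,\Delta_z(u)\le f(h(z))-f(u^\top z)\le\min\{1,\Delta_z(u)\}.\tag{1}$$
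Since $\log(1+e^x)$ has second derivative at most $1/4$, the K-L divergence satisfies
$$D\big(\mathrm{Ber}(f(x))\,\|\,\mathrm{Ber}(f(x'))\big)\le(x-x')^2/8.\tag{2}$$
For any event $E$, data processing gives
$$D(P\|P')\ge P(E)\log\big(1/P'(E)\big)-\log2.\tag{3}$$
Finally, $|\Delta_z(u)-\Delta_y(u)|\le2\|z-y\|$, so
$$d_E\le d_G\le\max\{d_E,\sqrt{2d_E}\}.\tag{4}$$

### C. Prior Work

For finitely many arms, fixed-parameter regret is well understood. Lai and Robbins [2] found the optimal logarithmic regret for independent arms, and Graves and Lai [3] and Lattimore and Szepesvári [4] treated structured and linear models. The UCB1 policy of Auer *et al.* [5] attains $\log T$ on every finite arm set.

For infinite arm sets in the linear model, Dani *et al.* [6] obtained $\sqrt T$ regret up to logarithms, and polylogarithmic regret when the best extreme point is separated from the others by a gap. Rusmevichientong and Tsitsiklis [7] found the order $n\sqrt T$ on the sphere. Abeille *et al.* [8] gave local minimax bounds for the logistic model on the sphere, and Zhang *et al.* [9] treated linear bandits on ellipsoids. Kirschner *et al.* [10] classified the minimax rates of finite linear partial monitoring games, and observed that infinite games depend on finer geometry.

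Minimax lower bounds let the hard parameter change with $T$, as does the familiar $T^{2/3}$ bound for non-adaptive exploration [11]. They do not determine $a(U)$ or $b(U)$. Indeed, such bounds hold on finite arm sets, where $a=b=0$.

The closest results concern Lipschitz bandits. Kleinberg *et al.* [12] characterized the best fixed-instance exponent of a metric space by its max-min-covering dimension. Kleinberg and Slivkins [13] proved a dichotomy: every rate in $\omega(\log T)$ is attainable if the completion of the space is compact and countable, and otherwise no rate in $o(\sqrt T)$ is. Our notion of attainability is theirs. Their lower bounds perturb the reward function locally, which a finite-dimensional model does not allow. We will see that their dichotomy has an analogue for unit-norm arms but fails for general arms. We know of no earlier characterization for general compact arm sets in the linear or logistic model.

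Our algorithm borrows two devices. Choosing the first closed set in a list that is compatible with the data goes back to Cover [14] and Dembo and Peres [15]. Exploring on a barycentric spanner is due to Awerbuch and Kleinberg [16], and spanners reweighted by estimated gaps are used by Zhu *et al.* [17].

## II. TWO-PHASE ALGORITHM WITH A COVER

We now describe a policy built from a $(d,r)$-cover. Theorem III.4 will show that it attains $r\psi$ for any rate $\psi\in\omega(\log T)$. Theorem III.9 will show that $r$ cannot be attained unless such a cover exists. Theorem IV.2 will identify all possible pairs of exponents.

To *measure* an arm $u$ with $N$ pulls, we pull it $N$ times and compute the average reward $\hat\alpha$. We set $\hat\beta_u=f^{-1}(\hat\alpha)$ if $0<\hat\alpha<1$, and $\hat\beta_u=0$ otherwise. Fix a basis $\Sigma\subseteq U$. Phase 1 uses one of two routines, each with an integer precision $J\ge0$ and an integer confidence level $Q\ge1$.

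**Routine FIXED$(J,Q)$.** Measure each $u\in\Sigma$ with $Q4^J$ pulls. Return the solution $y$ of $u^\top y=\hat\beta_u$, $u\in\Sigma$.

**Routine ADAPTIVE$(J,Q)$.** Set $y\leftarrow\text{FIXED}(1,Q)$. Perform the following round for $j=0,\dots,J-1$, and then return $y$.

1. Set $\epsilon=2^{-j}$ and $w(u)=\sqrt{\Delta_y(u)}+\epsilon$.
2. Choose $u_1,\dots,u_n\in U$ to maximize $|\det(u_1/w(u_1),\dots,u_n/w(u_n))|$.
3. Measure each $u_i$ with $\lceil Q/(\epsilon w(u_i))^2\rceil$ pulls.
4. Replace $y$ by the solution $y'$ of $u_i^\top y'=\hat\beta_{u_i}$, $1\le i\le n$.

For epochs $l=1,2,\dots$, let $T_l=2^{l-1}$ and
$$\gamma_l=\max\Big\{1,\ \min\Big\{l,\ \inf_{T\ge T_l}\frac{\psi(T)}{\log_2(2T)}\Big\}\Big\}.$$
This sequence is nondecreasing and tends to infinity. Let $J_l$ be the least integer with $4^{J_l}\ge r(T_l)\sqrt{\gamma_l}$. Let $Q_l$ be the least power of two with $Q_l\ge l\sqrt{\gamma_l}$.

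**Algorithm 1.** The inputs are $d$, $r$, $\psi$ and a $(d,r)$-cover $Z_1,Z_2,\dots$. Epoch $l$ has two phases.

- *Phase 1.* If $l>1$ and $(J_l,Q_l)=(J_{l-1},Q_{l-1})$, set $\hat z_l=\hat z_{l-1}$. Otherwise obtain $\hat z_l$ from a fresh run of FIXED$(J_l,Q_l)$ if $d=d_E$, or of ADAPTIVE$(J_l,Q_l)$ if $d=d_G$.
- *Phase 2.* Find the least $k$ for which $A_l=\{y\in Z_k:d(y,\hat z_l)\le2^{-J_l}\}$ is nonempty. Choose an arm attaining the minimum in $\chi(A_l)$, and pull it $T_l$ times.

When $d=d_E$, the policy is scheduled. Its main difference from [1] is then that Phase 2 hedges over $A_l$ instead of optimizing at the point estimate.

## III. ANALYSIS, ARBITRARY ARMS

### A. Upper-bound Results

Throughout this subsection, the true parameter $z$ is fixed.

**Lemma III.1.** *If $u$ is measured with $N$ pulls and $0<\xi\le1$, then*
$$P\big(|\hat\beta_u-u^\top z|>\xi\big)\le2\exp\big(-2N\xi^2f'(\|z\|+1)^2\big).$$

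Proof: On $[u^\top z-\xi,u^\top z+\xi]$ we have $f'\ge f'(\|z\|+1)$. Hence $|\hat\alpha-f(u^\top z)|\le\xi f'(\|z\|+1)$ implies both $0<\hat\alpha<1$ and $|\hat\beta_u-u^\top z|\le\xi$. Apply Hoeffding's inequality. $\square$

Since $U$ has rank $n$, there is $B\ge1$ with $\|x\|\le B\max_{u\in U}|u^\top x|$ for all $x$. Put
$$W=\sqrt{2\|z\|}+2,\qquad\kappa=\min\{1/22,\ 1/(2BW)\}.$$

**Lemma III.2.** *Suppose that a round of ADAPTIVE starts with $d_G(y,z)\le\epsilon$, and that $|\hat\beta_{u_i}-u_i^\top z|\le\kappa\epsilon w(u_i)/n$ for all $i$. Then $d_G(y',z)\le\epsilon/2$.*

Proof: For an arm $u$, write $s=\sqrt{\Delta_z(u)}$ and $s'=\sqrt{\Delta_{y'}(u)}$. The hypothesis on $y$ gives
$$s\le w(u)\le s+2\epsilon\le W.\tag{5}$$
By Cramer's rule and the maximality of the determinant, $u/w(u)$ is a linear combination of the vectors $u_i/w(u_i)$ with coefficients in $[-1,1]$. Therefore
$$|u^\top(y'-z)|\le\kappa\epsilon w(u)\le\kappa\epsilon s+2\kappa\epsilon^2.$$
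In particular, $\|y'-z\|\le B\kappa\epsilon W\le\epsilon/2$.

Next, $h(y')-h(z)=\max_u\{u^\top(y'-z)-\Delta_z(u)\}$. Taking $u$ best for $z$ shows that this is at least $-2\kappa\epsilon^2$. It is at most
$$\max_{s\ge0}\{\kappa\epsilon s+2\kappa\epsilon^2-s^2\}\le3\kappa\epsilon^2.$$
Thus every arm satisfies
$$|s'^2-s^2|\le\kappa\epsilon(s+5\epsilon)\le11\kappa\epsilon\max\{s,\epsilon/2\}\le\tfrac\epsilon2\max\{s,\epsilon/2\}.$$
If $|s'-s|>\epsilon/2$, then $s+s'\ge\max\{s,\epsilon/2\}$, and the product of these two inequalities contradicts the last display. $\square$

**Lemma III.3.** *There is $c>0$, depending only on $U$, $\Sigma$ and $z$, such that the following holds for FIXED with $d=d_E$ and for ADAPTIVE with $d=d_G$. A run makes at most $5nQ16^J$ pulls. With probability at least $1-2n(J+1)e^{-cQ}$, it returns $y$ with $d(y,z)\le2^{-J}$ and incurs regret at most $5nQ4^J$.*

Proof: FIXED makes $nQ4^J$ pulls. Its accuracy follows from Lemma III.1 and a union bound, with $\xi$ equal to $2^{-J}$ times a small constant depending on $\Sigma$.

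ADAPTIVE begins with $4nQ$ pulls. Except with probability $2ne^{-cQ}$, these give $\|y-z\|\le1/2$, and so $d_G(y,z)\le1$ by (4). Since $w\ge\epsilon$, a round always makes at most $2nQ\epsilon^{-4}$ pulls.

Condition on a history at which a round starts with $d_G(y,z)\le\epsilon$. By (1) and (5), measuring $u_i$ costs at most $Q\epsilon^{-2}+1$, so the round costs at most $2nQ\epsilon^{-2}$. Apply Lemma III.1 with $\xi=\kappa\epsilon w(u_i)/n\le1$. Here $N\xi^2\ge Q\kappa^2/n^2$. After decreasing $c$ if necessary, the hypothesis of Lemma III.2 therefore fails with probability at most $2ne^{-cQ}$. Summing over the $J$ rounds proves the claims. $\square$

**Theorem III.4.** *Given a $(d,r)$-cover and a rate $\psi\in\omega(\log T)$, Algorithm 1 satisfies, for every $z$,*
$$R_T(z)\le(80n+o(1))\,r(T)\,\psi(T).$$

Proof: Let $L=\lfloor\log_2T\rfloor+1$. The first $L$ epochs contain the first $T$ timesteps, and $T_L\le T$. Call an epoch *good* if the run that produced its estimate met the accuracy and regret bounds of Lemma III.3.

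Since $r$ grows at most polynomially, $J_l=O(l)$. Also $Q_l=O(l^{3/2})$, so epoch $l$ has length $e^{O(l)}$. It fails to be good with probability at most $2n(J_l+1)e^{-cQ_l}$, and $Q_l/l\to\infty$. The expected regret from all epochs that are not good is therefore finite.

The product $Q_l4^{J_l}$ at least doubles from one run to the next. For large $T$, the total Phase 1 regret of the good epochs is thus at most
$$10nQ_L4^{J_L}\le80n\,r(T)L\gamma_L\le80n\,r(T)\psi(T).$$

For Phase 2, let $k$ be the least index with $z\in Z_k$, and let $K$ be the flatness constant of $Z_k$. The point $z$ has positive distance from each of $Z_1,\dots,Z_{k-1}$. In a good epoch, the ball around $\hat z_l$ contains $z$ and has diameter at most $2^{1-J_l}$, which tends to zero. So in every good epoch beyond some deterministic index, the algorithm selects $Z_k$, we have $z\in A_l$, and
$$\operatorname{diam}_d(A_l)^2\le\frac4{r(T_l)\sqrt{\gamma_l}}\le\frac1{Kr(T_l)}.$$
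The Phase 2 regret of such an epoch is at most $T_l\chi(A_l)\le Kr(T_l)$. Summing over $l\le L$ gives $O(r(T)\log T)$, which is $o(r(T)\psi(T))$. $\square$

### B. Lower-bound Results

Write $\nu=n+1$. The first lemma reduces a conflict to $\nu$ parameters.

**Lemma III.5.** *Every nonempty bounded $A$ contains points $z_0,\dots,z_n$, not necessarily distinct, such that*
$$\sum_{i=0}^n\Delta_{z_i}(u)\ge\frac{\chi(A)}{2\nu}\qquad\text{for all }u\in U.$$

Proof: We may assume $\theta=\chi(A)/(2\nu)>0$. Consider the compact convex sets
$$\{v\in\operatorname{conv}U:h(z)-v^\top z\le\theta\},\qquad z\in A.$$
By Carathéodory's theorem, a common point of these sets would be a convex combination of $\nu$ arms, one of which has weight at least $1/\nu$. Gaps are nonnegative, so that arm would have gap at most $\nu\theta=\chi(A)/2$ throughout $A$. This is impossible. By Helly's theorem, some $\nu$ of the sets already have empty intersection, and their parameters have the required property. $\square$

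In the next two proofs, $z_0,\dots,z_n$ are these points, $\Delta_i=\Delta_{z_i}$, and $P_i$ is the law of the history under $z_i$.

**Lemma III.6.** *Suppose $A\subseteq\{\|z\|\le S\}$ and $\operatorname{diam}_{d_E}(A)\le\epsilon$. Every scheduled policy satisfies*
$$\sup_{z\in A}R_T(z)\ge\frac{f'(S)}{2^{\nu+1}\nu^2}\,T\chi(A)\,e^{-\nu N(T)\epsilon^2/8}.$$

Proof: By Lemma III.5, one of the events
$$E_i=\Big\{\sum_{t\le T}\Delta_i(C_t)\ge\frac{T\chi(A)}{2\nu^2}\Big\}$$
always occurs. Choose $i$ with $P_0(E_i)\ge1/\nu$. The arms pulled are determined by the internal randomness and $N(T)$ exploration rewards. By (2), the laws of these data under $z_0$ and $z_i$ have divergence at most $N(T)\epsilon^2/8$. Now (3) gives $P_i(E_i)\ge2^{-\nu}e^{-\nu N(T)\epsilon^2/8}$, and (1) completes the proof. $\square$

An unrestricted policy can learn from every pull. However, among parameters with the same optimal value, an arm is informative only to the extent that its gaps differ. This leads to the gap metric.

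**Lemma III.7.** *Suppose $A\subseteq\{\|z\|\le S\}$, $h$ is constant on $A$, and $\operatorname{diam}_{d_G}(A)\le\epsilon$. Every policy satisfies*
$$\sup_{z\in A}R_T(z)\ge\frac{f'(S)}{2\nu^4}\min\{T\chi(A),\ \epsilon^{-2}\}.$$

Proof: Assume $\chi(A)>0$, and put $G(u)=\sum_i\Delta_i(u)$. Since $h(z_i)=h(z_0)$,
$$\big(u^\top(z_i-z_0)\big)^2=\big(\Delta_i(u)-\Delta_0(u)\big)^2\le2\epsilon^2G(u).\tag{6}$$
Let $M=\min\{T\chi(A)/(2\nu),\ (\nu\epsilon)^{-2}\}$, and let $\tau$ be the first $t$ with $\sum_{s\le t}G(C_s)\ge M$. Lemma III.5 gives $\tau\le T$.

Consider the stopped history $(C_1,X_1,\dots,C_{\tau-1},X_{\tau-1},C_\tau)$, which omits the last reward. Whether $X_t$ is included is determined before $X_t$ is drawn. By the chain rule, (2) and (6), the laws of this history under $z_0$ and $z_i$ have divergence at most
$$\frac{\epsilon^2}4\,E_{z_0}\sum_{t<\tau}G(C_t)\le\frac{\epsilon^2M}4\le\frac1{4\nu^2}.$$
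By Pinsker's inequality, their total variation distance is at most $1/(2\nu)$.

The events $E_i=\{\sum_{t\le\tau}\Delta_i(C_t)\ge M/\nu\}$ are determined by the stopped history, and one of them always occurs. Choose $i$ with $P_0(E_i)\ge1/\nu$. Then $P_i(E_i)\ge1/(2\nu)$, so (1) gives $R_T(z_i)\ge f'(S)M/(2\nu^2)$. Finally, $M\ge\nu^{-2}\min\{T\chi(A),\epsilon^{-2}\}$. $\square$

The restriction to a level set of $h$ can be removed, because scaling a parameter does not change its best arms.

**Lemma III.8.** *Let $Y$ be $(d,r)$-flat. Suppose that some Lipschitz, positively homogeneous function $\lambda:\mathbb R^n\to\mathbb R$ equals $1$ on $Y$. Then $Y^{[j]}=\{ty:y\in Y,\ 1/j\le t\le j\}$ is $(d,r)$-flat for every $j\ge1$.*

Proof: Define $\pi:Y^{[j]}\to Y$ by $\pi(z)=z/\lambda(z)$. Then
$$\sqrt{\Delta_{\pi(z)}(u)}=\lambda(z)^{-1/2}\sqrt{\Delta_z(u)}.$$
On $Y^{[j]}$, the functions $\lambda^{-1}$ and $\lambda^{-1/2}$ are bounded and Lipschitz for $d_E$, while $z$ and $\sqrt{\Delta_z(u)}$ are bounded uniformly in $u$. Since $d_E\le d$, it follows that $\pi$ is Lipschitz for $d$. Also $\chi(A)\le j\,\chi(\pi(A))$ for $A\subseteq Y^{[j]}$. Flatness therefore passes to the compact set $Y^{[j]}$, with a larger constant. $\square$

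**Theorem III.9.** *If some policy attains $r$, then a $(d_G,r)$-cover exists. If some scheduled policy attains $r$, then a $(d_E,r)$-cover exists.*

Proof: By (2) and Pinsker's inequality, $R_T(z)$ is continuous in $z$ for each $T$. Hence the sets
$$F_k=\{z:\|z\|\le k,\ R_T(z)\le kr(T)\text{ for all }T\}\tag{7}$$
are compact. Since the policy attains $r$, their union is $\mathbb R^n$.

For the first claim, let $Y_{k,s}=F_k\cap\{h=s\}$ for $s\in\{-1,0,1\}$. Put $c=f'(k)/(2\nu^4)$ and take $K>k/c$. If $A\subseteq Y_{k,s}$ has $\operatorname{diam}_{d_G}(A)^2\le1/(Kr(T))$, Lemma III.7 gives
$$kr(T)\ge c\min\{T\chi(A),Kr(T)\}.$$
This forces $T\chi(A)\le Kr(T)$, so $Y_{k,s}$ is flat. By Lemma III.8 with $\lambda=\pm h$, the sets $Y_{k,\pm1}^{[j]}$ are also flat. These cover $\{h\ne0\}$, and the sets $Y_{k,0}$ cover the rest.

For the second claim, $U$ has two distinct points, so some unit vector $v$ has $h(v)+h(-v)>0$. Every arm satisfies $\Delta_v(u)+\Delta_{-v}(u)=h(v)+h(-v)$. The exploration arms are the same under $v$ and $-v$, so (1) gives
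$$N(T)\le\frac{R_T(v)+R_T(-v)}{f'(1)\,(h(v)+h(-v))}=O(r(T)).\tag{8}$$
Let $A\subseteq F_k$ have $\operatorname{diam}_{d_E}(A)^2\le1/r(T)$. By (8), the exponential factor in Lemma III.6 is bounded below. Hence $T\chi(A)=O(r(T))$, uniformly in $A$, and $F_k$ is flat. $\square$

### C. Regret Exponents

For $p>0$, consider the following property of a compact set $Z$:
$$\text{for some }K',\quad\chi(A)\le K'\operatorname{diam}_d(A)^p\quad\text{for all nonempty }A\subseteq Z.\tag{9}$$
Let $p_E(U)$ be the supremum of the $p$ for which $\mathbb R^n$ is a countable union of compact sets satisfying (9) with $d=d_E$. Define $p_G(U)$ in the same way with $d=d_G$. Either value may be infinite.

**Theorem III.10.** *For every compact arm set of rank $n$,*
$$a(U)=\frac2{2+p_G(U)},\qquad b(U)=\frac2{2+p_E(U)}.$$
*Consequently,*
$$0\le a(U)\le\frac12,\qquad a(U)\le b(U)\le\frac{2a(U)}{1+a(U)}.\tag{10}$$

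Proof: Let $\theta=2/(2+p)$, so that $\theta p/2=1-\theta$. This identity shows that (9) implies $(d,T^\theta)$-flatness.

Conversely, let $Z$ be $(d,T^\theta)$-flat with constant $K$, and let $A\subseteq Z$ have diameter $\epsilon\in(0,K^{-1/2}]$. Taking $T=\lfloor(K\epsilon^2)^{-1/\theta}\rfloor$ gives $\chi(A)=O(\epsilon^p)$. Singletons have zero conflict, and $\chi$ is bounded on the subsets of $Z$, so (9) follows. Theorems III.4 and III.9 now give the two formulas.

An arm that is best at one point of $A$ has gap at most $\operatorname{diam}_{d_G}(A)^2$ throughout $A$. Hence $p_G\ge2$. On a compact set, (4) gives $d_E\le d_G\le O(\sqrt{d_E})$, so $p_E\le p_G\le2p_E$. Substituting these inequalities yields (10). $\square$

**Corollary III.11.** *If some policy attains $r$, then for every rate $\psi\in\omega(\log T)$ some scheduled policy attains $r^2\psi$. In particular, a polylogarithmic rate is attainable if and only if one is attainable by a scheduled policy.*

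Proof: By (4), a $(d_G,r)$-flat set with constant $K$ is $(d_E,r^2)$-flat with constant $4K^2$. Apply Theorems III.9 and III.4. $\square$

## IV. ANALYSIS, CANTOR ARMS

We now show that (10) is the only constraint on the two exponents. Rescaling $U$ changes $\chi$ and $d_G$ by bounded factors, so we omit the normalization $\|u\|\le1$ in this section.

### A. Construction

Fix $p\ge1$ and $1\le q\le\min\{2,p\}$. Define lengths, offsets and masses by
$$e_0=1,\qquad g_k=\tfrac18e_k^{1+p-q},\qquad e_{k+1}=g_k^{\,k+2},\qquad m_k=4^{-k}e_k^{q-1}.$$
Then $g_k\le e_k/8$ and $e_{k+1}\le g_k/8$. For $k\ge1$ we have $\log(1/e_k)\ge(k+1)!$ and $g_{k-1}=e_k^{1/(k+1)}$. Hence, as $k\to\infty$,
$$m_kg_k=e_k^{p+o(1)},\qquad m_ke_k=e_k^{q+o(1)},\qquad g_{k-1}=e_k^{o(1)}.\tag{11}$$

The level-0 interval is $[0,1]$. Each level-$k$ interval $I=[c,c+e_k]$ has two children at level $k+1$, namely the closed intervals of length $e_{k+1}$ at its two ends. Let $\Gamma$ be the Cantor set of points that lie in an interval of every level.

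In each level-$k$ interval, place atoms of mass $m_k$ at $c+2g_k$ and $c+e_k-2g_k$. Both lie between the two children, at distance at least $g_k$ from $\Gamma$. Let $\mu$ be the sum of all these atoms. For a level-$k$ interval $I$,
$$\mu(I)=\sum_{j\ge k}2^{j-k+1}m_j\le4m_k.$$
In particular, the total mass $M$ is at most $4$.

Let $F(x)=\mu((-\infty,x])$, and let $t(v)=\inf\{x:F(x)\ge v\}$ for $0<v\le M$. The function $t$ is nondecreasing and carries Lebesgue measure to $\mu$. The arm set is the compact curve
$$U=\Big\{u_s=\Big(-\int_0^st(v)\,dv,\ s\Big):0\le s\le M\Big\}\subset\mathbb R^2.$$
It has rank two because $\mu$ has more than one atom.

For $z_x=(1,x)$ we have $u_s^\top z_x=\int_0^s(x-t(v))\,dv$. Thus $u_{F(x)}$ is a best arm, and the gap of $u_s$ is
$$\Delta_x(s)=\Big|\int_s^{F(x)}|x-t(v)|\,dv\Big|.\tag{12}$$

The two exponents are controlled by different arms. The arm that is best at the midpoint of $I$ loses about $e_k^p$ on both children. An arm that is best on one child loses about $e_k^q$ on the other, which makes it a cheap test between them.

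### B. Upper- and Lower-bound Results

**Lemma IV.1.** *Let $A\subseteq\{z_x:x\in\Gamma\}$ have at least two points. Let $I$ be the smallest construction interval containing the corresponding values of $x$, and let $k$ be its level. Uniformly in $A$, as $k\to\infty$,*
$$\operatorname{diam}_{d_E}(A)=e_k^{1+o(1)},\qquad\chi(A)=e_k^{p+o(1)},\qquad\operatorname{diam}_{d_G}(A)=e_k^{q/2+o(1)}.$$

Proof: We begin with the lower bounds. There are $z_x,z_y\in A$ with $x$ in the left child of $I$ and $y$ in the right child. Then $y-x\ge e_k/2$.

Both level-$k$ atoms of $I$ lie between $x$ and $y$, at distance at least $g_k$ from each. For any $s$, the ranges of integration in (12) for $x$ and for $y$ together cover $[F(x),F(y)]$. Hence $\Delta_x(s)+\Delta_y(s)\ge2m_kg_k$, and $\chi(A)\ge m_kg_k$.

The left atom is at distance at least $e_k/2$ from $y$. So $\Delta_y(F(x))\ge m_ke_k/2$, while $\Delta_x(F(x))=0$. This gives $d_G(z_x,z_y)^2\ge m_ke_k/2$.

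We turn to the upper bounds. Clearly $\operatorname{diam}_{d_E}(A)\le e_k$. Let $x_0$ be the midpoint of $I$. For $x\in\Gamma\cap I$, every atom between $x$ and $x_0$ is within $2g_k$ of $x$. Therefore $\Delta_x(F(x_0))\le2g_k\mu(I)$, and $\chi(A)\le8m_kg_k$.

To bound $d_G$, let $k\ge1$, take any $x,y\in\Gamma\cap I$ and any $s$, and put $\sigma=|s-F(x)|\le4$. Since $\Delta_x(s)=\max_{s'}(u_{s'}-u_s)^\top z_x$,
$$(F(x)-s)(y-x)\le\Delta_y(s)-\Delta_x(s)\le(F(y)-s)(y-x).$$
It follows that $|\Delta_y(s)-\Delta_x(s)|\le e_k(\sigma+4m_k)$.

An atom outside $I$ either has level less than $k$, or is separated from $x$ by an atom of such a level. It is therefore at distance at least $g_{k-1}$ from $x$. By (12),
$$\Delta_x(s)\ge g_{k-1}(\sigma-4m_k).$$

If $\sigma\le8m_k$, then
$$\big(\sqrt{\Delta_y(s)}-\sqrt{\Delta_x(s)}\big)^2\le|\Delta_y(s)-\Delta_x(s)|\le12m_ke_k.$$
If $\sigma>8m_k$, the same square is at most
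$$\frac{(\Delta_y(s)-\Delta_x(s))^2}{\Delta_x(s)}\le\frac{(3\sigma e_k/2)^2}{g_{k-1}\sigma/2}\le\frac{18e_k^2}{g_{k-1}}.$$
Thus $\operatorname{diam}_{d_G}(A)^2\le\max\{12m_ke_k,\ 18e_k^2/g_{k-1}\}$. The lemma follows from (11) and $q\le2$. $\square$

**Theorem IV.2.** *For every $n\ge2$, the set of pairs $(a(U),b(U))$ over compact arm sets $U\subset\mathbb R^n$ of rank $n$ is exactly*
$$\Big\{(a,b):0\le a\le\frac12,\quad a\le b\le\frac{2a}{1+a}\Big\}.$$

Proof: Theorem III.10 shows that no other pair occurs. Finite arm sets give $(0,0)$, since any compact set of parameters with a common best arm satisfies (9) for all $p$.

We claim that the planar set above has $p_E=p$ and $p_G=2p/q$. Let $Y=\{z_x:x\in\Gamma\}$. Since $Y$ is uncountable, every countable cover of $\mathbb R^2$ has a member containing infinitely many points of $Y$. That member contains pairs whose smallest common interval has arbitrarily high level. Lemma IV.1 then gives $p_E\le p$ and $p_G\le2p/q$.

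In the other direction, Lemma IV.1 shows that $Y$ satisfies (9) for $d_E$ with any exponent below $p$, and for $d_G$ with any exponent below $2p/q$. The finitely many low levels affect only the constant. The same holds for each $Y^{[j]}$, by Lemma III.8 with $\lambda$ equal to the first coordinate.

It remains to cover the other parameters. The function $F$ takes only countably many values off $\Gamma$, because each component of $\mathbb R\setminus\Gamma$ contains at most two atoms. So countably many arms contain a best arm for every positive multiple of $z_x$ with $x\notin\Gamma$. For a parameter $(\zeta_1,\zeta_2)$ with $\zeta_1\le0$, the function $s\mapsto\int_0^s(\zeta_2-\zeta_1t(v))\,dv$ is convex, so $u_0$ or $u_M$ is best. The remaining parameters are therefore covered by countably many compact sets of the form
$$\{z:\|z\|\le j,\ \Delta_z(u)=0\},\tag{13}$$
each of zero conflict. This proves the claim.

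Theorem III.10 now gives
$$a(U)=\frac q{p+q},\qquad b(U)=\frac2{2+p}.$$
Given $(a,b)$ in the stated region with $a>0$, take $p=2(1-b)/b$ and $q=ap/(1-a)$. The conditions $q\le p$, $q\le2$ and $q\ge1$ are equivalent to $a\le1/2$, $a\le b$ and $b\le2a/(1+a)$, respectively. This settles $n=2$.

For $n>2$, use $U\times\{0,1\}^{n-2}$, whose gaps are the sums of the gaps of the two factors. On $\mathbb R^2\times\{0\}$, the conflict and both metrics agree with the planar ones, so $p_E$ and $p_G$ do not increase. Conversely, one vertex of the cube is best throughout any compact subset $Z'$ of a closed orthant of $\mathbb R^{n-2}$. Projecting a subset of $Z\times Z'$ onto $\mathbb R^2$ therefore preserves its conflict and does not increase either diameter. So (9) passes from $Z$ to $Z\times Z'$, and the exponents are unchanged. $\square$

**Remark IV.3.** The choice $p=q=1$ gives $(a,b)=(1/2,2/3)$. On this arm set, for every scheduled policy and every $\theta<2/3$, there is a single parameter at which the regret is not $O(T^\theta)$. The choice $q=2$ gives arm sets on which a fixed schedule has the optimal exponent, at any prescribed value in $(0,1/2]$.

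## V. ANALYSIS, COUNTABLE, SPHERICAL AND SEMIALGEBRAIC ARMS

We finally return to the two rates of [1]. Say that a set of arms *serves* a set of parameters if it contains a best arm for each of them.

### A. Extent of the Finite-arm Bound

**Theorem V.1.** *Every rate in $\omega(\log T)$ is attained by some scheduled policy if and only if countably many arms serve $\mathbb R^n$.*

Proof: If countably many arms serve $\mathbb R^n$, the sets (13) form a $(d_E,1)$-cover, and Theorem III.4 applies.

Otherwise, let $V$ be the union of all open sets that are served by countably many arms. By second countability, $V$ is itself served by countably many arms. Hence $Z=\mathbb R^n\setminus V$ is closed and nonempty. If a bounded open set $O$ meets $Z$, then $\chi(O\cap Z)>0$, since otherwise we would have $O\subseteq V$.

List the open balls with rational center and radius that meet $Z$ as $O_1,O_2,\dots$. For $j\le i$, choose $A_{ij}\subseteq O_j\cap Z$ with positive conflict and Euclidean diameter at most $1/i$. Choose increasing integers $t_i\ge2^i$ such that $\chi(A_{ij})\ge t_i^{-1/2}$ for all $j\le i$. With $t_0=0$, define
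$$r(T)=i\log(eT)\qquad\text{for }t_{i-1}<T\le t_i.$$
This rate is in $\omega(\log T)$ and is $O(\log^2T)$.

Suppose that a scheduled policy attains $r$. The closed sets (7) cover $Z$, so by Baire's theorem some $F_k$ contains some $O_j\cap Z$. By (8), $N(t_i)/i^2=o(\log t_i)$. Applying Lemma III.6 to $A_{ij}$ at time $t_i$ gives $kr(t_i)\ge t_i^{1/2-o(1)}$, a contradiction. $\square$

### B. Arm Sets with No Intermediate Exponent

**Lemma V.2.** *Suppose there are $c>0$ and an uncountable set $Y$ with $\chi(\{z,y\})\ge c\,d_G(z,y)^2$ for all $z,y\in Y$. Then no rate in $o(\sqrt T)$ is attainable.*

Proof: Suppose $r\in o(\sqrt T)$ is attainable. By Theorem III.9, some compact $(d_G,r)$-flat set contains infinitely many points of $Y$. By (4), it contains pairs of them at arbitrarily small distance $\epsilon=d_G(z,y)>0$. For $T=\lceil\epsilon^{-4}\rceil$ we have $r(T)=o(\epsilon^{-2})$. Flatness then gives $\chi(\{z,y\})\le Kr(T)/T=o(\epsilon^2)$, a contradiction. $\square$

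The next statement is the parametric analogue of the dichotomy in [13].

**Corollary V.3.** *Let $U$ be an infinite closed subset of the unit sphere, of rank $n$. If $U$ is countable, the attainable rates are exactly those in $\omega(\log T)$. If $U$ is uncountable, then $a(U)=1/2$ and no rate in $o(\sqrt T)$ is attainable.*

Proof: For $z\in U$ we have $\Delta_z(u)=\|u-z\|^2/2$. So for $z,y\in U$, we have $d_G(z,y)=\|z-y\|$ and $\chi(\{z,y\})\ge\|z-y\|^2/8$. Lemma V.2 and (10) settle the uncountable case.

In the countable case, Theorem V.1 gives every rate in $\omega(\log T)$. Suppose that a policy attains a rate which is $O(\log T)$ along an infinite sequence of horizons, and restrict $T$ to that sequence. We use the change of measure of [2].

Let $z$ be an accumulation point of $U$. For $v\in U\setminus\{z\}$ near $z$, put $y=v/(v^\top z)$ and $\delta=y-z$. Then $\delta\perp z$, so $(u^\top\delta)^2\le2\|\delta\|^2\Delta_z(u)$. By (1) and (2), the laws of the first $T$ timesteps satisfy
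$$D(P_z\|P_y)\le K\|\delta\|^2\log T,$$
with $K$ independent of $v$. Fix $v$ so close to $z$ that $K\|\delta\|^2<1$.

The unique best arms at $z$ and $y$ differ, so $\eta=\chi(\{z,y\})>0$. On the event $E=\{\sum_{t\le T}\Delta_z(C_t)<T\eta/2\}$ we have $\sum_{t\le T}\Delta_y(C_t)\ge T\eta/2$. Markov's inequality gives $P_z(E)\to1$ and $P_y(E)=O(\log T/T)$. By (3), $D(P_z\|P_y)\ge(1-o(1))\log T$, a contradiction. $\square$

**Remark V.4.** A countably infinite closed subset of the sphere has a $(d,1)$-cover for both metrics. Hence the condition $\psi\in\omega(\log T)$ in Theorem III.4 cannot be weakened in general, whatever policy is used.

**Corollary V.5.** *Let $U$ be semialgebraic. If $\operatorname{conv}U$ is a polytope, then $a(U)=b(U)=0$. Otherwise $a(U)=b(U)=1/2$.*

Proof: The vertices of a polytope serve $\mathbb R^n$, so the first case follows from Theorem V.1. Assume that $\operatorname{conv}U$ is not a polytope.

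By semialgebraic choice and $C^2$ cell decomposition [18, Chs. 6–7], there are a best-arm map $z\mapsto u(z)$ and a finite partition of $\mathbb R^n$ into connected $C^2$ cells, on each of which $u(\cdot)$ is $C^2$. Each cell is a point or the graph of a $C^2$ map over an open subset of a coordinate subspace. In these coordinates, $(z,y)\mapsto\Delta_z(u(y))$ is $C^2$, nonnegative, and zero on the diagonal. It is therefore $O(\|z-y\|^2)$ over each closed coordinate ball. Countably many such balls cover the cell. Hence $p_E\ge2$ and $b(U)\le1/2$.

On an open cell, $h$ is $C^2$ and $\nabla h=u(\cdot)$. If its Hessian vanished on all open cells, finitely many arms would serve a dense set of parameters, and hence all of $\mathbb R^n$. Then $\operatorname{conv}U$ would be a polytope. So there is a segment $z_x=z+xv$, with $\|v\|=1$ and $|x|\le2x_0$, along which the second derivative of $h$ lies in some interval $[c,c']$ with $c>0$. We may take $c'\ge2/x_0$.

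For any arm $u$, the function $\varphi(x)=\Delta_{z_x}(u)$ satisfies $\varphi\ge0$, $|\varphi'|\le2$ and $c\le\varphi''\le c'$. Strong convexity gives $\varphi(x)+\varphi(y)\ge c(x-y)^2/4$. Therefore
$$\chi(\{z_x,z_y\})\ge c(x-y)^2/8.$$
For $|x|\le x_0$, Taylor's theorem gives
$$0\le\varphi\big(x-\varphi'(x)/c'\big)\le\varphi(x)-\varphi'(x)^2/(2c').$$
Thus $\sqrt\varphi$ is Lipschitz on $[-x_0,x_0]$, uniformly in $u$, and $d_G(z_x,z_y)=O(|x-y|)$ there. Lemma V.2 gives $a(U)\ge1/2$. $\square$

## VI. CONCLUSIONS

We have characterized the regret that can be guaranteed at every fixed parameter of a logistic bandit, for each compact arm set, up to an arbitrary factor in $\omega(\log T)$. The Euclidean metric governs scheduled exploration, and the gap metric governs unrestricted policies.

This shows how far the guarantees of Jiang and Srikant can be extended and improved. Their finite-arm rates remain available to scheduled policies exactly when countably many arms suffice. For semialgebraic arm sets, their two exponents are the only optimal ones, and a fixed schedule attains the optimal exponent. For general arm sets, every intermediate exponent occurs. Adaptive exploration can lower an exponent $b$ to $b/(2-b)$, and never further.

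Our results concern the dependence on $T$. The lower bounds hold along a sequence of horizons, the constants are not optimized in $n$ or $\|z\|$, and Algorithm 1 takes the cover as an input with no claim of computational efficiency. We leave open whether the factor $\psi$ can be removed for polynomial rates. We also leave open the arm-dependent rewards of [1, Section III-B], where scaling the parameter can change the best arm and Lemma III.8 no longer applies.

## REFERENCES

[1] C. Jiang and R. Srikant, "Parametrized stochastic multi-armed bandits with binary rewards," arXiv:1111.4460, 2011.

[2] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.

[3] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, vol. 35, 1997.

[4] T. Lattimore and C. Szepesvári, "The end of optimism? An asymptotic analysis of finite-armed linear bandits," *AISTATS*, 2017.

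[5] P. Auer, N. Cesa-Bianchi, and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, 2002.

[6] V. Dani, T. P. Hayes, and S. M. Kakade, "Stochastic linear optimization under bandit feedback," *COLT*, 2008.

[7] P. Rusmevichientong and J. N. Tsitsiklis, "Linearly parameterized bandits," *Math. Oper. Res.*, vol. 35, 2010.

[8] M. Abeille, L. Faury, and C. Calauzènes, "Instance-wise minimax-optimal algorithms for logistic bandits," *AISTATS*, 2021.

[9] R. Zhang, H. Hadiji, and R. Combes, "Linear bandits on ellipsoids: Minimax optimal algorithms," arXiv:2502.17175, 2025.

[10] J. Kirschner, T. Lattimore, and A. Krause, "Information directed sampling for linear partial monitoring," *COLT*, 2020.

[11] A. Slivkins, "Introduction to multi-armed bandits," arXiv:1904.07272, 2019.

[12] R. Kleinberg, A. Slivkins, and E. Upfal, "Multi-armed bandits in metric spaces," *STOC*, 2008.

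[13] R. Kleinberg and A. Slivkins, "Sharp dichotomies for regret minimization in metric spaces," *SODA*, 2010.

[14] T. M. Cover, "On determining the irrationality of the mean of a random variable," *Ann. Statist.*, vol. 1, 1973.

[15] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Ann. Statist.*, vol. 22, 1994.

[16] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, 2008.

[17] Y. Zhu, D. J. Foster, J. Langford, and P. Mineiro, "Contextual bandits with large action spaces: Made practical," *ICML*, 2022.

[18] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
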